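\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{{#1},{#2}}\rangle}
\newcommand{\menge}[2]{\big\{{#1} \mid {#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\newcommand{\To}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\newcommand{\ic}[1]{{}^{ic}{#1}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
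\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{{\sffamily A convexity theorem for pairs of m-accretive operators\\
in $L^p$, $1<p<\infty$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Z\u{a}linescu and Yao showed that, for maximal monotone operators $A,B$ on a
reflexive space, the set $\gra A-\gra(-B)$ has the same intrinsic core as its
convex hull. We establish convexity of this kind for m-accretive operators on
real $L^p$ spaces, $1<p<\infty$. For every such pair, the set and its convex
hull have the same closure and the same interior. They also have the same
intrinsic core if the space is $\ell^p$ or if one of the operators has compact
resolvent. All three conclusions fail for $p=1$ and $p=\infty$, and for certain
uniformly convex and uniformly smooth norms on the plane that are arbitrarily
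close to the Euclidean norm.
\end{abstract}

\section{Introduction}

Except in the two examples at the end, $1<p<\infty$, $\mu$ is a
$\sigma$-finite measure, and $X$ is the real space $L^p(\mu)$, with norm
$\|\cdot\|$ and duality pairing $\scal{\cdot}{\cdot}$. We give $X\times X$ the
$\ell^p$-sum norm, which makes it an $L^p$ space too. Put
$j(s):=|s|^{p-1}\sign s$ for $s\in\RR$. The \emph{duality mapping}
$J\colon X\to X^*\colon x\mapsto j\circ x$ is the gradient of
$\frac1p\|\cdot\|^p$.

An operator $A\colon X\To X$, with graph $\gra A$, domain $\dom A$ and range
$\ran A$, is \emph{accretive} if
\[
\scal{u-v}{J(x-y)}\geq0\qquad\text{for all }(x,u),(y,v)\in\gra A.
\]
An equivalent condition, which serves as the definition in any normed space, is
that $\|x-y\|\le\|x-y+\nu(u-v)\|$ for all such pairs and all $\nu>0$. An
accretive operator is \emph{m-accretive} if $\ran(\Id+A)=X$. The \emph{Haraux
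function} of $A$, modelled on a quantity used in \cite{BH}, is
\[
H_A\colon(a,a')\mapsto\sup_{(x,u)\in\gra A}\scal{a'-u}{J(x-a)},
\]
and $\dom H_A$ is the set where it is finite. If $A$ is accretive, then $H_A$
vanishes on $\gra A$. For $p=2$, m-accretive means maximal monotone, and
$H_A+\scal{\cdot}{\cdot}$ is the Fitzpatrick function $F_A$ of \cite{Fitz}.

For a subset $S$ of a Banach space we write $\overline S$, $\inte S$,
$\conv S$ and $\aff S$ for the closure, interior, convex hull and affine hull.
The \emph{core} $\core S$ consists of the points $d$ such that, for every vector
$e$, we have $d+te\in S$ for all small $t\ge0$. If $\aff S$ is closed, the
\emph{intrinsic core} $\ic S$ is defined in the same way, with $e$ restricted
to $\aff S-\aff S$. Otherwise $\ic S:=\varnothing$.

With two m-accretive operators $A,B\colon X\To X$ we associate the sets
\begin{align*}
D&:=\gra A-\gra(-B)=\menge{(x-y,u+v)}{(x,u)\in\gra A,\ (y,v)\in\gra B},\\
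E&:=\menge{(a-b,a'+b')}{(a,a')\in\dom H_A,\ (b,b')\in\dom H_B}\supseteq D.
\end{align*}
Thus $(w,q)\in D$ exactly when the inclusion $q\in Ax+B(x-w)$ has a solution.

For maximal monotone operators from a reflexive space to its dual,
Z\u{a}linescu \cite{Zali} proved that $\ic D=\ic{(\conv D)}$. Answering a
question of his, Yao \cite{Yao} proved that these sets also equal $\ic E$, where
$E$ is formed with the Fitzpatrick functions, and that the three sets have the
same closure when these intrinsic cores are nonempty. The proofs rest on convex
functions that represent the operators. Such functions exist because
monotonicity is defined by a bilinear form. Accretivity is not, unless $p=2$.

In the accretive theory, convexity is classical for one operator and one
variable: in a uniformly convex space, $\overline{\dom A}$ and
$\overline{\ran A}$ are convex when $A$ is m-accretive (see
\cite{Barbu,KN,Reich81}). For two operators, Calvert and Gupta \cite{CG}, Reich
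\cite{Reich79} and Kartsatos \cite{Kar} extended the range theorem of Brezis and
Haraux \cite{BH}, under additional boundedness hypotheses on the operators. To
our knowledge, the following question has not been settled for any $p\ne2$:
\[
\text{Does $D$ retain its convexity properties for arbitrary m-accretive $A$ and $B$?}
\]
Theorem~\ref{t:main} shows that we always have
\[
\overline D=\overline{\conv D}=\overline{\conv E}
\qquad\text{and}\qquad
\inte D=\core(\conv D)=\core(\conv E).
\]
It also gives Yao's equality $\ic D=\ic{(\conv D)}=\ic E$ under a compactness
assumption on one operator, which holds automatically in $\ell^p$. In
particular, $0\in Ax+Bx$ has approximate solutions unless a continuous
\emph{linear} functional separates $\gra A$ strongly from $\gra(-B)$.

Unlike the classical one-variable results, these are not consequences of
uniform convexity and uniform smoothness (Example~\ref{e:plane}). Our
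replacement for the convexity of the Fitzpatrick function is
Theorem~\ref{t:key}, which is obtained by minimizing a $p$-energy on a binary
tree.

\section{Auxiliary results}

\begin{fact}\label{f:acc}
\emph{(See \cite{Barbu}, and \cite{Barbu72} for (iii).)}
Let $A\colon X\To X$ be m-accretive and let $\nu>0$.
\begin{enumerate}
\item[\rm(i)] The resolvent $(\Id+\nu A)^{-1}$ is everywhere defined and
nonexpansive. The Yosida approximation
$A_\nu:=\nu^{-1}(\Id-(\Id+\nu A)^{-1})$ is Lipschitz and accretive.
\item[\rm(ii)] If $(x_n,u_n)\in\gra A$, $x_n\to x$ in norm and $u_n\to u$
weakly, then $(x,u)\in\gra A$.
\item[\rm(iii)] If $N\colon X\to X$ is continuous and accretive, then $A+N$ is
m-accretive.
\end{enumerate}
\end{fact}

\begin{fact}[Maurey]\label{f:maurey}
\emph{(See \cite{Pisier}; $X$ has type $\min\{p,2\}>1$.)}
Let $S\subseteq X$ be bounded and let $\eta>0$. There is $k\geq1$ such that
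every point of $\overline{\conv S}$ is within $\eta$ of the mean of $2^k$
points of $S$, repetitions being allowed.
\end{fact}

\begin{fact}[Browder--G\"ohde--Kirk; Schauder]\label{f:fix}
\emph{(See \cite{Deimling}.)}
A nonexpansive self-map of a closed ball of $X$ has a fixed point. So does a
continuous self-map, with relatively compact range, of a nonempty closed convex
subset of a Banach space.
\end{fact}

The first part of the next fact is standard. The second follows from H\"older's
inequality and Vitali's convergence theorem.

\begin{fact}\label{f:vitali}
Let $1<q<\infty$, and let $(f_n)$ be bounded in $L^q(\mu)$ with $f_n\to f$ a.e.
Then $f_n\to f$ weakly. If also $|f_n|\le|h|^\theta|g_n|^{1-\theta}$, where
$0<\theta\le1$, $h\in L^q(\mu)$ and $(g_n)$ is bounded in $L^q(\mu)$, then
$f_n\to f$ in norm.
\end{fact}

From now on $\alpha:=\min\{1,p-1\}$ and $\beta:=\max\{1,p-1\}$. The symbols
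$c_p,C_p$ denote positive constants that depend only on $p$ and may change from
line to line. The length of an interval $I$ is $|I|$.

\begin{lemma}\label{l:j}
Let $I'\subseteq I$ be nondegenerate compact intervals, $\theta:=|I'|/|I|$, and
$m_I:=\max_{s\in I}|s|$. Then
\begin{gather}
c_p|I|\,m_I^{p-2}\le|j(I)|\le C_p|I|\,m_I^{p-2},\label{e:size}\\
c_p\theta^\beta|j(I)|\le|j(I')|\le C_p\theta^\alpha|j(I)|.\label{e:doubling}
\end{gather}
Moreover, $|j(s+h)-j(s)|\le C_p|h|^\alpha(|s|+|h|)^{p-1-\alpha}$ for
$s,h\in\RR$, and
\begin{equation}\label{e:holder}
\|J(x+h)-Jx\|\le C_p\|h\|^\alpha(\|x\|+\|h\|)^{p-1-\alpha}
\qquad(x,h\in X).
\end{equation}
\end{lemma}

\begin{proof}
By oddness and homogeneity it suffices to prove \eqref{e:size} for $I=[s,1]$
with $-1\le s<1$. It holds there because $(1-j(s))/(1-s)$ extends to a positive
continuous function on $[-1,1]$. Since $|I'|\le2m_{I'}$, we have
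$m_{I'}\le m_I\le m_{I'}+|I|\le3m_{I'}/\theta$. Hence \eqref{e:size} implies
\eqref{e:doubling}. Taking $I=[-|s|-|h|,|s|+|h|]$ gives the next inequality,
and H\"older's inequality gives \eqref{e:holder}.
\end{proof}

\begin{lemma}\label{l:couple}
Let $A,B\colon X\To X$ be m-accretive. Let $\Phi\colon X\to X$ be continuous
and of the form $(\Phi w)(\omega)=\varphi(\omega,w(\omega))$, with $\varphi$
nondecreasing in its second variable. Then
\[
(x,y)\mapsto\big(Ax+\Phi(x-y)\big)\times\big(By-\Phi(x-y)\big)
\]
is m-accretive on $X\times X$.
\end{lemma}

\begin{proof}
Let $w_i:=x_i-y_i$ for $i=1,2$. The functions $\Phi w_1-\Phi w_2$ and
$J(x_1-x_2)-J(y_1-y_2)$ are both nonnegative where $w_1\geq w_2$ and both
nonpositive where $w_1\le w_2$. Hence $(x,y)\mapsto(\Phi(x-y),-\Phi(x-y))$ is
accretive. Apply Fact~\ref{f:acc}(iii) to the m-accretive operator
$(x,y)\mapsto Ax\times By$.
\end{proof}

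For $k\geq1$ we give $\Sigma_k:=\{0,1\}^k$ the uniform probability. We write
$\EE$ for the expectation and $\EE_l$ for the conditional expectation given the
first $l$ coordinates. A family $(s_l)$ of functions on $\Sigma_k$ is
\emph{adapted} if $s_l$ depends only on the first $l$ coordinates. Thus $s_l$
assigns a value to each vertex of level $l$ of the binary tree, and $s_0$ is
constant.

\begin{lemma}\label{l:tree}
Let $A\colon X\To X$ be m-accretive, let $(x,u)\in\gra A$, let
$(\ba,\ba')\colon\Sigma_k\to\dom H_A$, and let $\tau_0,\dots,\tau_k>0$. Then
there is an adapted $X$-valued family $(s_l)_{l=0}^k$ such that
\begin{equation}\label{e:mart}
x-\ba=\sum_{l=0}^k\tau_ls_l,\qquad \EE_lJs_{l+1}=Js_l\quad(0\le l<k),
\end{equation}
and
\begin{equation}\label{e:tree}
\scal{u}{Js_0}\geq\EE\scal{\ba'}{Js_k}-\tau_k^{1-p}\,\EE H_A(\ba,\ba').
\end{equation}
\end{lemma}

\begin{proof}
For an adapted $X$-valued family $c=(c_l)_{l=0}^{k-1}$, put $c_{-1}:=x$,
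$c_k:=\ba$, and
\[
W(c):=\sum_{l=0}^k\tau_l^{1-p}\,\EE\|c_{l-1}-c_l\|^p.
\]
This function is continuous, convex and coercive on a finite power of $X$. Let
$c$ be a minimizer and put $s_l:=(c_{l-1}-c_l)/\tau_l$. The first identity in
\eqref{e:mart} is a telescoping sum. The second says that the derivative of $W$
with respect to $c_l$ vanishes.

Let $\nu>0$ and $T:=(\Id+\nu A)^{-1}$. Any $e\in X$ can be written as
$e=y+\nu v$ with $(y,v)\in\gra A$ and $y=Te$. For $(b,b')\in\dom H_A$, the
convexity of $\|\cdot\|^p$ gives
\[
\|e-b-\nu b'\|^p\geq\|y-b\|^p+p\nu\scal{v-b'}{J(y-b)}
\geq\|Te-b\|^p-p\nu H_A(b,b').
\]
We use this to estimate the first and the last term of
$W(Tc_0,\dots,Tc_{k-1})$, and we use the nonexpansiveness of $T$ for the other
terms. Since $c$ is a minimizer and $H_A(x,u)=0$,
\begin{align*}
W(c)\le{}&\tau_0^{1-p}\|x+\nu u-c_0\|^p
+\sum_{l=1}^{k-1}\tau_l^{1-p}\,\EE\|c_{l-1}-c_l\|^p\\
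&+\tau_k^{1-p}\,\EE\big(\|c_{k-1}-\ba-\nu\ba'\|^p+p\nu H_A(\ba,\ba')\big).
\end{align*}
The right side equals $W(c)$ at $\nu=0$. Its derivative at $\nu=0$ is therefore
nonnegative, and this is \eqref{e:tree}.
\end{proof}

The equations \eqref{e:mart} hold pointwise almost everywhere, so they can be
studied for real numbers. For suitable weights they nearly reproduce the
ordinary mean of $\ba$, except when $s_0$ lies in a bounded range of scales.

\begin{lemma}\label{l:scalar}
Let $k\geq1$ and $\delta>0$. There are $\tau_1\geq\dots\geq\tau_k=1$ and $K>1$
with the following property. Let $\rho\geq0$, let
$\ba\colon\Sigma_k\to[-\rho,\rho]$, and let $(s_l)_{l=0}^k$ be a real adapted
family with $\EE_lj(s_{l+1})=j(s_l)$ for $l<k$. Suppose that
\begin{equation}\label{e:m}
m:=\ba+\sum_{l=1}^k\tau_l(s_l-s_0)
\end{equation}
is constant on $\Sigma_k$. Then $|m|\le\rho$ and $|s_k-s_0|\le4\rho$. Moreover,
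\[
|m-\EE\ba|\le\delta\rho\qquad\text{unless}\qquad\rho/K<|s_0|<K\rho.
\]
\end{lemma}

\begin{proof}
We first claim that there is $N>1$ such that, whenever $2j(s)=j(s')+j(s'')$
and $|s'-s''|\le2h$,
\begin{equation}\label{e:two}
|s|\le h/N\ \text{ or }\ |s|\geq Nh
\quad\Longrightarrow\quad
\Big|\frac{s'+s''}2-s\Big|\le\frac{\delta h}{2k}.
\end{equation}
The case $h=0$ is trivial, so by homogeneity let $h=1$. Since $s$ lies between
$s'$ and $s''$, both are within $2$ of $s$. As $s\to0$, every cluster point of
$(s',s'')$ satisfies $j(s')+j(s'')=0$, that is, $s'+s''=0$. For $|s|>2$, the
mean value theorem gives $j'(\xi')(s'-s)+j'(\xi'')(s''-s)=0$ with $\xi',\xi''$
within $2$ of $s$, and $j'(\xi')/j'(\xi'')\to1$ as $|s|\to\infty$. So
$s'+s''-2s\to0$, uniformly in the admissible $s',s''$, both as $s\to0$ and as
$|s|\to\infty$. This proves the claim.

Put $\tau_l:=(8N)^{k-l}$, $K:=2N\tau_1$ and $h_l:=\rho/\tau_l$. The value at
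each vertex lies between the values at its two children. Hence from every
vertex there is a path to a leaf along which the values are nondecreasing, and
one along which they are nonincreasing. Evaluating \eqref{e:m} along two such
paths from the root gives $|m|\le\rho$.

Consider a vertex of level $l-1$ whose children have values $s'\le s''$. Follow
a nonincreasing path from the first child and a nondecreasing path from the
second, and subtract the two instances of \eqref{e:m}. This gives
$\tau_l(s''-s')\le2\rho$, that is, $s''-s'\le2h_l$. Therefore
$|s_l-s_{l-1}|\le2h_l$. Summing a geometric series, we obtain
\[
|s_l-s_0|\le4h_l\qquad\text{and}\qquad|s_{l-1}-s_0|\le h_l/(2N)
\qquad(1\le l\le k).
\]
In particular $|s_k-s_0|\le4\rho$. If $|s_0|\le\rho/K$, then
$|s_{l-1}|\le h_l/N$ for all $l$. If $|s_0|\geq K\rho$, then
$|s_{l-1}|\geq Nh_l$ for all $l$. In either case \eqref{e:two} applies at every
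vertex that is not a leaf, and $|\EE s_l-\EE s_{l-1}|\le\delta h_l/(2k)$. Since
$\sum_{i\geq l}\tau_i\le2\tau_l$,
\[
|m-\EE\ba|=\Big|\sum_{l=1}^k\Big(\sum_{i=l}^k\tau_i\Big)(\EE s_l-\EE s_{l-1})\Big|
\le\delta\rho.\qedhere
\]
\end{proof}

For $R>0$ put
\[
G_R(A):=\menge{(a,a')\in X\times X}{\|a\|\le R,\ \|a'\|\le R,\ H_A(a,a')\le R}.
\]
When $p=2$, the convexity of $F_A$ shows that $\scal{u-a'}{x-a}$ is bounded
below for $(a,a')\in\conv G_R(A)$ and $(x,u)\in\gra A$. The next theorem is a
substitute that holds for every $p$.

\begin{theorem}\label{t:key}
Let $k\geq1$, $R>0$ and $0<\delta<1$. There is a constant $C=C(p,k,R,\delta)$
with the following property. Let $A\colon X\To X$ be m-accretive, let
$(\ba,\ba')\colon\Sigma_k\to G_R(A)$ have mean $(a,a')$, and let
$\rho:=\max_{\Sigma_k}|\ba|\in X$. Then for every $(x,u)\in\gra A$ there is
$\tilde a\in X$ such that
\[
|\tilde a-a|\le\delta\rho\ \text{ a.e.}
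\qquad\text{and}\qquad
\scal{u-a'}{J(x-\tilde a)}\geq-\delta\|x\|^{p-1}-C.
\]
\end{theorem}

\begin{proof}
Take $\tau_1,\dots,\tau_k$ and $K$ from Lemma~\ref{l:scalar}, applied with
$\delta/2$. By \eqref{e:doubling} there is an integer $M=M(p,\delta)$ such that
\begin{equation}\label{e:M}
|j(I)|\le M|j(I')|\qquad\text{whenever }I'\subseteq I\text{ and }
|I'|\geq\tfrac\delta4|I|.
\end{equation}
Choose $\kappa_M>\dots>\kappa_1>\tau_1+\dots+\tau_k$ so that the intervals
$I_n:=[\kappa_n/K-1,\,\kappa_nK+1]$ are pairwise disjoint. These choices depend
only on $p$, $k$ and $\delta$.

Fix $n\le M$. Apply Lemma~\ref{l:tree} with
$\tau_0:=\kappa_n-(\tau_1+\dots+\tau_k)$, and put $m_n:=x-\kappa_ns_0$. By
\eqref{e:mart}, $m_n=\ba+\sum_{l\geq1}\tau_l(s_l-s_0)$. So Lemma~\ref{l:scalar}
applies at almost every point. It gives $|m_n|\le\rho$ and
$|s_k-s_0|\le4\rho$. Since $|x|$ differs from $\kappa_n|s_0|$ by at most $\rho$,
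it also gives
\begin{equation}\label{e:good}
|m_n-a|\le\tfrac12\delta\rho\qquad\text{except where }\rho>0\text{ and }
|x|/\rho\in I_n.
\end{equation}
Multiplying \eqref{e:tree} by $\kappa_n^{p-1}$, we get
\[
\scal{u-a'}{J(x-m_n)}\geq
-R\,\EE\|J(\kappa_ns_k)-J(\kappa_ns_0)\|-R\kappa_n^{p-1}.
\]
Both $\kappa_ns_0$ and $\kappa_ns_k$ are within $(1+4\kappa_M)\|\rho\|$ of $x$,
and $\|\rho\|\le2^kR$. Hence \eqref{e:holder} provides $C=C(p,k,R,\delta)$ with
\begin{equation}\label{e:each}
\scal{u-a'}{J(x-m_n)}\geq-\delta\|x\|^{p-1}-C\qquad(1\le n\le M).
\end{equation}

Since $J$ is bijective, we may define $\tilde a\in X$ by
$J(x-\tilde a)=\frac1M\sum_{n=1}^MJ(x-m_n)$. Averaging \eqref{e:each} gives the
second assertion. For the first, argue pointwise. Where $\rho=0$ we have
$m_n=a=0$ for all $n$, so $\tilde a=0$. Where $\rho>0$, put $t:=x-a$. By
\eqref{e:good}, $x-m_n\le t+\frac12\delta\rho$ for all but at most one $n$, and
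$x-m_n\le t+2\rho$ for all $n$. Thus, by \eqref{e:M},
\[
j(x-\tilde a)\le j(t+\tfrac12\delta\rho)
+\frac1M\big(j(t+2\rho)-j(t+\tfrac12\delta\rho)\big)\le j(t+\delta\rho).
\]
In the same way $j(x-\tilde a)\geq j(t-\delta\rho)$. Hence
$|\tilde a-a|\le\delta\rho$.
\end{proof}

\section{Main result}

In this section $A,B\colon X\To X$ are m-accretive, and $D,E$ are the sets
defined in the introduction. By a \emph{quadruple} we mean $(x,u,y,v)$ with
$(x,u)\in\gra A$ and $(y,v)\in\gra B$. Its \emph{residual} is $(x-y,u+v)\in D$.

\begin{definition}\label{d:compact}
The operator $A$ is \emph{a.e.-compact} if every bounded sequence $(x_n,u_n)$
in $\gra A$ has a subsequence along which $x_n$ converges almost everywhere.
\end{definition}

By a diagonal argument, every operator on $\ell^p$ is a.e.-compact. So is every
m-accretive operator with compact resolvent, because
$x_n=(\Id+A)^{-1}(x_n+u_n)$. Translating $\gra A$ by a vector of $X\times X$
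preserves m-accretivity and a.e.-compactness, and it translates $H_A$ by the
same vector.

\begin{theorem}\label{t:closure}
We have $\conv E\subseteq\overline D$.
\end{theorem}

\begin{proof}
Means of $2^k$ points of $E$, for $k\geq1$, are dense in $\conv E$. So it
suffices to show that $(a-b,a'+b')\in\overline D$ when $(a,a')$ is the mean of
$2^k$ points of $\dom H_A$ and $(b,b')$ is the mean of $2^k$ points of
$\dom H_B$. After translating the two graphs, we may suppose that
$a=a'=b=b'=0$. Let $\rho\in X$ be the maximum of the absolute values of the
first components of all these points.

Fix $0<\delta<1$ and define $\Phi w:=(|w|-2\delta\rho)^+\sign w$. Let
$0<\eps\le1$ and $\nu>0$. By Lemma~\ref{l:couple} there is a quadruple with
\[
u+\eps x+\nu^{-1}h=0,\qquad v+\eps y-\nu^{-1}h=0,
\qquad\text{where }h:=\Phi(x-y).
\]
Theorem~\ref{t:key}, applied to $A$ and to $B$, gives $\tilde a,\tilde b$ with
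$|\tilde a|,|\tilde b|\le\delta\rho$ such that $\xi:=x-\tilde a$ and
$\zeta:=y-\tilde b$ satisfy
\[
\eps\scal{x}{J\xi}+\eps\scal{y}{J\zeta}+\nu^{-1}\scal{h}{J\xi-J\zeta}
\le\delta\big(\|x\|^{p-1}+\|y\|^{p-1}\big)+C.
\]
Here and below, $C$ denotes constants independent of $\eps$ and $\nu$.

Where $h>0$ we have $\xi-\zeta\geq h$, and where $h<0$ we have
$\xi-\zeta\le h$. Hence
$\scal{h}{J\xi-J\zeta}\geq\scal{h}{J\xi-J(\xi-h)}\geq0$. By \eqref{e:holder},
$\scal{x}{J\xi}\geq\frac12\|x\|^p-C$, and likewise for $y$. With
$m:=\max\{\|x\|,\|y\|\}$ we obtain
\begin{equation}\label{e:closure}
\tfrac12\eps m^p+\nu^{-1}\scal{h}{J\xi-J(\xi-h)}\le2\delta m^{p-1}+C.
\end{equation}
So either $m^{p-1}\le C/\delta$ or $\eps m\le6\delta$. Fix $\eps$ so small that
$\eps m\le6\delta$ in both cases. Then $\|u+v\|\le12\delta$ for every $\nu$.

Now let $\nu\downarrow0$. The vectors $x,y,\xi,h$ stay bounded, and
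\eqref{e:closure} gives $\scal{h}{J\xi-J(\xi-h)}\to0$. Since $\|\cdot\|^p$ is
uniformly convex on bounded sets, $h\to0$. Finally,
$\|x-y\|\le\|h\|+2\delta\|\rho\|$. The distance from $0$ to $D$ is therefore at
most $(12+2\|\rho\|)\delta$, and $\delta$ is arbitrary.
\end{proof}

To obtain exact solutions we need a priori bounds. Since $j'(s)$ is zero or
infinite at $s=0$ when $p\neq2$, we shall measure the component $v$ of a
quadruple with a weight that depends on $x$. Define
\[
\psi(s,z):=j(z)\,(|s|+|z|)^{2-p}\quad(z\ne0),\qquad\psi(s,0):=0.
\]
Directly from the definition,
\begin{equation}\label{e:psi}
|\psi(s,z)|\le|z|^\alpha(|s|+|z|)^{1-\alpha},\qquad\text{and}\qquad
|\psi(s,z)|\geq2^{-p}|z|\ \text{ if }|z|\geq|s|.
\end{equation}
The function $\psi$ is continuous and odd in $z$, and
$z\,\partial_z\log\psi\geq\alpha$ for $z>0$. So $\psi(s,\cdot)$ is an increasing
bijection of $\RR$, and its inverse is jointly continuous. For $x,z\in X$ we
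define $\psi(x,z)\in X$ pointwise.

\begin{lemma}\label{l:psi}
Let $s,z,g,e\in\RR$ and $\sigma,Q>0$.
\begin{enumerate}
\item[\rm(i)] $|\psi(s,z)|\,|j(s-g)-j(s-g-e)|
\le C_p|e|^\alpha(|z|+|g|+|e|)^{p-\alpha}$.
\item[\rm(ii)] The number $\psi(s,z)\big(j(s-g)-j(s-g-\sigma z)\big)$ is
nonnegative and nondecreasing in $\sigma$. If $|g|\le Q|z|$, it is at least
$c|z|^p$, where $c=c(p,\sigma,Q)>0$.
\item[\rm(iii)] If $\sigma\geq1$, then
$\psi(s,z)\big(j(s)-j(s-\sigma z)\big)\geq c_p\sigma^\alpha|z|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $z\ne0$. For $h>0$ let $I_h:=[s-h,s+h]$. By \eqref{e:size},
\[
c_ph^p\le\psi(s,h)\,|j(I_h)|\le C_ph^p.
\]
For (i), take $h:=|z|+|g|+|e|$, use $|\psi(s,z)|\le\psi(s,h)$, and apply the
upper bound in \eqref{e:doubling} inside $I_h$. The first sentence of (ii) is
clear. For the second, take $h:=(1+Q+\sigma)|z|$, apply the lower bound in
\eqref{e:doubling} inside $I_h$, and use $|j(I_h)|\geq|j(I_{|z|})|$. For (iii),
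\eqref{e:doubling} gives
$|j(s)-j(s-\sigma z)|\geq c_p\sigma^\alpha|j(s)-j(s-z)|$. Now apply (ii) with
$g=0$ and $\sigma=Q=1$.
\end{proof}

Put $E_R:=\menge{(a-b,a'+b')}{(a,a')\in G_R(A),\ (b,b')\in G_R(B)}$. These sets
are bounded, increase with $R$, and have union $E$. The next three propositions
use the following hypothesis, in which $R,r>0$:
\begin{equation}\label{e:Q}
L\subseteq X\times X\text{ is a closed subspace},\qquad E\subseteq L,\qquad
\menge{d\in L}{\|d\|\le2r}\subseteq\overline{\conv E_R}.
\end{equation}

\begin{proposition}\label{p:apriori}
Assume \eqref{e:Q} and let $t_0\geq0$. There are $\eta>0$ and $\lambda_0\geq1$
such that, for $\lambda\geq\lambda_0$, there is no choice of a quadruple
$(x,u,y,v)$, a vector $z\in X$ and a number $t\in[0,t_0]$ satisfying all of the
following:
\begin{gather*}
\max\{\|z\|,\|x\|/\lambda\}=1,\qquad d:=(z,-x/\lambda)\in L,\\
\|(x-y,u+v)-td\|\le\eta,\qquad\|v-\lambda^{p-1}\psi(x,z)\|\le t_0.
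\end{gather*}
\end{proposition}

\begin{proof}
Fix $0<\eta<1$ and suppose that these conditions hold for some $\lambda\geq1$.
Below, $o(\cdot)$ refers to $\lambda\to\infty$ with $\eta$ fixed, and is uniform
in the quadruple, $z$ and $t$.

Since $\|d\|\le2$, we have $-rd\in\overline{\conv E_R}$. By
Fact~\ref{f:maurey} there are means $(a,a')$ and $(b,b')$ of $2^k$ points of
$G_R(A)$ and $G_R(B)$, respectively, with $\|(a-b,a'+b')+rd\|\le\eta$. Here $k$
does not depend on $d$ or $\lambda$. Apply Theorem~\ref{t:key} to $A$ and $B$
with $\delta:=\eta/(1+2^kR)$. We obtain $\tilde a,\tilde b$ with
$\|\tilde a-a\|\le\eta$ and $\|\tilde b-b\|\le\eta$. Put $\xi:=x-\tilde a$ and
$\zeta:=y-\tilde b$. The sum of the two inequalities can be written as
\begin{equation}\label{e:sum}
\scal{a'+b'-u-v}{J\xi}+\scal{v-b'}{J\xi-J\zeta}
\le\eta\big(\|x\|^{p-1}+\|y\|^{p-1}\big)+2C(p,k,R,\delta).
\end{equation}
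Furthermore,
\[
\xi-\zeta=(t+r)z+e,\qquad a'+b'-u-v=(t+r)x/\lambda+e',
\qquad\|e\|\le4\eta,\quad\|e'\|\le2\eta.
\]
We have $\|x\|\le\lambda$, and the distances from $y,\xi,\zeta$ to $x$ are
bounded independently of $\lambda$. By \eqref{e:holder}, $J\xi$ and $J\zeta$
both equal $Jx+o(\lambda^{p-1})$. Also
$\|v-b'-\lambda^{p-1}\psi(x,z)\|\le t_0+R$. Dividing \eqref{e:sum} by
$\lambda^{p-1}$ therefore gives
\begin{equation}\label{e:scaled}
r\,(\|x\|/\lambda)^p+\scal{\psi(x,z)}{J\xi-J\zeta}\le4\eta+o(1).
\end{equation}

Put $\xi_1:=\xi-(t+r)z$, so that $\zeta=\xi_1-e$. By Lemma~\ref{l:psi}(i) with
$g=\tilde a+(t+r)z$, and by H\"older's inequality,
\[
|\scal{\psi(x,z)}{J\xi_1-J\zeta}|\le C_1\eta^\alpha,
\qquad C_1=C_1(p,R,r,t_0).
\]
Put $Q:=2(R+1)$. Since $\|\tilde a\|\le R+1$, the integral of $|z|^p$ over
$\{|\tilde a|>Q|z|\}$ is at most $\frac12$. By Lemma~\ref{l:psi}(ii), the number
$\scal{\psi(x,z)}{J\xi-J\xi_1}$ is thus nonnegative, and it is at least $c/2$
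if $\|z\|=1$, where $c=c(p,r,Q)$. One of $\|z\|$ and $\|x\|/\lambda$ equals
$1$, so \eqref{e:scaled} yields
\[
\min\{r,c/2\}\le4\eta+C_1\eta^\alpha+o(1).
\]
If $\eta$ is chosen small enough, this is false for all large $\lambda$.
\end{proof}

\begin{proposition}\label{p:interior}
If \eqref{e:Q} holds with $L=X\times X$, then $0\in D$.
\end{proposition}

\begin{proof}
Take $\eta$ and $\lambda_0$ from Proposition~\ref{p:apriori} with $t_0=0$. Let
$Z$ be the set of quadruples whose residual has norm at most $\eta$.

We first show that $Z$ is bounded. Given $(x,u,y,v)\in Z$ and $\lambda>0$,
define $z_\lambda$ pointwise by $v=\lambda^{p-1}\psi(x,z_\lambda)$. By
\eqref{e:psi}, $|z_\lambda|\le|x|+2^p\lambda^{1-p}|v|$. By dominated
convergence, $\max\{\|z_\lambda\|,\|x\|/\lambda\}$ is continuous in $\lambda$
and tends to $0$ as $\lambda\to\infty$. By Proposition~\ref{p:apriori} it never
equals $1$ for $\lambda\geq\lambda_0$, so it is less than $1$ at $\lambda_0$.
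Hence $\|x\|\le\lambda_0$ and, by \eqref{e:psi},
$\|v\|\le\lambda_0^{p-1}(\lambda_0+1)$. So there is $M>0$ that bounds the norms
of all four components on $Z$.

By \eqref{e:Q} and Theorem~\ref{t:closure}, some quadruple $(x_0,u_0,y_0,v_0)$
has residual of norm at most $\eta/2$. Fix $0<\eps<\eta/(8M)$ and $c\in X$ with
$\|c\|\le M$. For $0<\nu\le\eps$ and $f,g\in X$, consider the system
\begin{equation}\label{e:yosida}
x-y-\nu v=f,\qquad u+v+\eps(x-c)=g
\end{equation}
for a quadruple. It amounts to $v=B_\nu(x-f)$ and
$g+\eps c\in\eps x+Ax+B_\nu(x-f)$. By Fact~\ref{f:acc} it has a unique solution,
which is a Lipschitz function of $(f,g)$.

Let $(f_0,g_0)$ be the data for which the solution is $(x_0,u_0,y_0,v_0)$, and
solve \eqref{e:yosida} with data $\theta(f_0,g_0)$, $0\le\theta\le1$. The
residual of the solution is
\[
\theta(x_0-y_0,u_0+v_0)+\big(\nu(v-\theta v_0),\,
-\eps(x-\theta x_0-(1-\theta)c)\big).
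\]
If the solution lies in $Z$, this has norm at most $\eta/2+4\eps M<\eta$. So
the norm of the residual never equals $\eta$. It is continuous in $\theta$ and
less than $\eta$ at $\theta=1$. Hence the solution $(x_\nu,u_\nu,y_\nu,v_\nu)$
for $\theta=0$ lies in $Z$.

The passage $\nu\downarrow0$ is now the classical one (see \cite{Barbu}). By
the accretivity of $A$ and $B$,
\[
\eps\|x_\nu-x_{\nu'}\|^p\le
\scal{v_\nu-v_{\nu'}}{J(y_\nu-y_{\nu'})-J(x_\nu-x_{\nu'})}.
\]
Since $\|x_\nu-y_\nu\|\le\nu M$, the right side tends to $0$ as
$\nu,\nu'\downarrow0$, by \eqref{e:holder}. So $x_\nu$ and $y_\nu$ have a common
limit $x$ with $\|x\|\le M$. Taking weak limits of $u_\nu$ and $v_\nu$ along a
sequence and using Fact~\ref{f:acc}(ii), we get $\eps(c-x)\in Ax+Bx$.

Since $A+B$ is accretive, $c\mapsto x$ is a nonexpansive self-map of the closed
ball of radius $M$. By Fact~\ref{f:fix} it has a fixed point, which is a zero
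of $A+B$. Thus $0\in D$.
\end{proof}

\begin{proposition}\label{p:relative}
If \eqref{e:Q} holds and $A$ is a.e.-compact, then $0\in D$.
\end{proposition}

\begin{proof}
Translating $\gra A$ and $\gra(-B)$ by the same vector changes neither $D$ nor
$E$, and it preserves \eqref{e:Q} with a larger $R$. So we may suppose that
$(0,a')\in\gra A$ and $(b,0)\in\gra B$ for some $a',b\in X$. For $\lambda\geq1$,
$t>0$ and $f\in X$, consider the following system for a quadruple and a vector
$z\in X$:
\begin{equation}\label{e:system}
x-y=tz,\qquad u+v=-tx/\lambda,\qquad v=tz+\lambda^{p-1}\psi(f,z).
\end{equation}
For a solution, put $m:=\max\{\|z\|,\|x\|/\lambda\}$.

\medskip\noindent
\emph{Step 1: there is $t_0\geq2$, independent of $\lambda$, such that $m<1$
for every solution with $f=x$ and $t=t_0$.}

Let $f=x$ and $t\geq2$. Adding $\scal{u-a'}{Jx}\geq0$ and
$\scal{v}{J(y-b)}\geq0$ gives
\begin{equation}\label{e:larget}
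\frac t\lambda\|x\|^p+\int v\,\big(j(x)-j(x-tz-b)\big)\,d\mu
\le\|a'\|\,\|x\|^{p-1}.
\end{equation}
Where $t|z|\geq2|b|$, we have $tz+b=\sigma z$ with $\sigma\geq t/2$. By
Lemma~\ref{l:psi}(iii), the integrand is at least
$c_p\lambda^{p-1}t^\alpha|z|^p$ there. Elsewhere $|z|\le|b|$, $|tz+b|\le3|b|$
and $t^\alpha|z|^p\le2^p|b|^p$. By Lemma~\ref{l:psi}(i), the absolute value of
the integrand is then at most
$C_p\lambda^{p-1}|b|^p+C_p|b|(|x|+|b|)^{p-1}$. Divide \eqref{e:larget} by
$\lambda^{p-1}$ and put $\chi:=\|x\|/\lambda$. We get
\[
t\chi^p+c_pt^\alpha\|z\|^p\le C(1+\chi^{p-1}),
\]
where $C$ depends only on $p$, $\|a'\|$ and $\|b\|$. If $t>2C$, this forces
$\chi<1$. If also $c_pt^\alpha>2C$, it forces $\|z\|<1$. This completes Step~1.

We now fix this $t_0$, and fix $\lambda:=\lambda_0$ as given by
Proposition~\ref{p:apriori} for $t_0$.

\medskip\noindent
\emph{Step 2: for every $t_1$ with $0<t_1<t_0$ there is a solution with $f=x$,
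$t=t_1$ and $m<1$.}

Let $f\in X$ and $t\in[t_1,t_0]$, and put $\Phi w:=\lambda^{p-1}\psi(f,w/t)$.
By \eqref{e:psi}, $\Phi\colon X\to X$ is continuous. The system
\eqref{e:system} says that $0\in\mathcal M_{f,t}(x,y)$, where
$\mathcal M_{f,t}$ is the sum of the operator of Lemma~\ref{l:couple} and the
linear map $(x,y)\mapsto(tx/\lambda+x-y,\,y-x)$. By homogeneity and
compactness there is $\gamma>0$ with
\[
(t_1/\lambda)|s|^p+(s-s')(j(s)-j(s'))\geq\gamma(|s|^p+|s'|^p)
\qquad(s,s'\in\RR).
\]
So $\mathcal M_{f,t}-\gamma\Id$ is m-accretive by Fact~\ref{f:acc}(iii). Hence
$\mathcal M_{f,t}^{-1}$ is everywhere defined and $\gamma^{-1}$-Lipschitz. In
particular, \eqref{e:system} has a unique solution. Define
\[
\Gamma(f,t):=\big(x,\ \max\{t_1,\min\{t_0,tm\}\}\big).
\]

The set $\mathcal M_{f,t}(0,b)$ contains $(a'+\Phi(-b),-\Phi(-b))$. By
\eqref{e:psi} and the Lipschitz bound, $\|(x,y)\|\le C'(1+\|f\|)^{1-\alpha}$,
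with $C'$ independent of $f$ and $t$. So $\Gamma$ maps $U\times[t_1,t_0]$ into
itself for some closed ball $U\subseteq X$ centred at $0$. On this set $u$ and
$v$ are bounded as well, by \eqref{e:system} and \eqref{e:psi}.

Choose $\phi\in X^*$ with $\phi>0$ a.e., and let $Y:=L^1(\phi\,d\mu)$. The space
$X$ embeds continuously in $Y$, and $U$ is closed in $Y$ by Fatou's lemma. If
$x_n\in U$ and $x_n\to x$ a.e., then $|x_n-x|\to0$ weakly in $X$ by
Fact~\ref{f:vitali}, so $x_n\to x$ in $Y$. Since $A$ is a.e.-compact, the range
of $\Gamma$ on $U\times[t_1,t_0]$ is relatively compact in $Y\times\RR$.

We check that $\Gamma$ is continuous on $U\times[t_1,t_0]\subseteq Y\times\RR$.
Let $(f_n,t^{(n)})\to(f,t)$ in this set. Arguing with subsequences, we may
assume that $f_n\to f$ a.e. Let $(x,y)$ be the zero of $\mathcal M_{f,t}$ and
put $w:=x-y$. By \eqref{e:psi} and Fact~\ref{f:vitali},
$\psi(f_n,w/t^{(n)})\to\psi(f,w/t)$ in the norm of $X$. So the distance from $0$
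to $\mathcal M_{f_n,t^{(n)}}(x,y)$ tends to $0$. By the Lipschitz bound, the
zeros of $\mathcal M_{f_n,t^{(n)}}$ converge to $(x,y)$ in the norm of
$X\times X$. Thus both components of $\Gamma$ are continuous.

By Schauder's theorem $\Gamma$ has a fixed point. There $f=x$, and
$(z,-x/\lambda)=t^{-1}(x-y,u+v)$ belongs to $L$ because $D\subseteq L$. If
$m=1$, then $\|v-\lambda^{p-1}\psi(x,z)\|=t\|z\|\le t_0$, which contradicts
Proposition~\ref{p:apriori}. If $m>1$, then $t=t_0$, which contradicts Step~1.
Hence $m<1$, and this forces $t=t_1$.

\medskip\noindent
\emph{Step 3: passage to the limit.}

Letting $t_1\downarrow0$ in Step~2, we obtain quadruples $(x_n,u_n,y_n,v_n)$
with $x_n-y_n\to0$ and $u_n+v_n\to0$. They are bounded, since
$\|x_n\|\le\lambda$ and $\|v_n\|\le t_0+\lambda^{p-1}(\lambda+1)$. Along a
subsequence, $x_n\to x\in X$ a.e., $u_n\to u$ weakly, and
$\scal{u_n-u}{Jx_n}\to\vartheta\in\RR$.

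Let $c\in X$. By Lemma~\ref{l:j} and Fact~\ref{f:vitali}, $J(x_n-c)\to J(x-c)$
weakly, while $J(x_n-c)-Jx_n$ converges in norm. Also $J(y_n-c)-J(x_n-c)\to0$
in norm by \eqref{e:holder}. Hence, for $(c,c')\in\gra A$ and $(e,e')\in\gra B$,
\begin{align*}
0&\le\lim\scal{u_n-c'}{J(x_n-c)}=\vartheta+\scal{u-c'}{J(x-c)},\\
0&\le\lim\scal{v_n-e'}{J(y_n-e)}=-\vartheta+\scal{-u-e'}{J(x-e)}.
\end{align*}
By m-accretivity we can choose these points with $c+c'=x+u$ and $e+e'=x-u$.
Adding the two inequalities gives $\|x-c\|^p+\|x-e\|^p\le0$. So $u\in Ax$ and
$-u\in Bx$, and thus $0\in D$.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{t:main}
Let $X=L^p(\mu)$ with $1<p<\infty$, let $A,B\colon X\To X$ be m-accretive, and
let $S$ be any set with $D\subseteq S\subseteq\conv E$, for instance $\conv D$,
$E$ or $\conv E$. Then:
\begin{enumerate}
\item[\rm(i)] $\overline S=\overline D$. In particular, $\overline D$ is convex.
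\item[\rm(ii)] $\core S=\inte S=\inte D$. In particular, $\inte D$ is convex.
\item[\rm(iii)] If $A$ or $B$ is a.e.-compact, then $\ic S=\ic D$. This applies
whenever $X=\ell^p$, and whenever one of the operators has compact resolvent.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{t:closure}.

For (iii), we may suppose that $A$ is a.e.-compact, since exchanging $A$ and
$B$ only changes the sign of the first coordinate in $D$ and $E$. If
$\ic D\ne\varnothing$, then $\aff D$ is closed, so $\aff S=\aff D$ by (i). Hence
$\ic D\subseteq\ic S$.

Conversely, take a point of $\ic S$. After translating $\gra A$ we may suppose
that it is $0$. Then $L:=\aff S$ is a closed subspace, and
$E\subseteq\overline D\subseteq L$. Put
$K_n:=\overline{\conv E_n}\cap(-\overline{\conv E_n})$. For each $d\in L$ there
is $\eps>0$ with $\pm\eps d\in S\subseteq\conv E$, and therefore $d/n\in K_n$
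for large $n$. Thus $L=\bigcup_{n\geq1}nK_n$. By Baire's theorem, some $K_n$ has
nonempty interior in $L$. Being convex and symmetric, it contains an open ball
$V$ of $L$ centred at $0$.

Let $d\in V$. Translating $\gra A$ by $-d$ replaces $D$ and $E$ by $D-d$ and
$E-d$, and the new pair satisfies \eqref{e:Q} with the same $L$ and suitable
$R,r$. Proposition~\ref{p:relative} gives $d\in D$. Hence
$V\subseteq D\subseteq L$, and $0\in\ic D$.

For (ii), clearly $\inte D\subseteq\inte S\subseteq\core S$. If $0\in\core S$,
the preceding argument applies with $L=X\times X$, and with
Proposition~\ref{p:interior} in place of Proposition~\ref{p:relative}. It needs
no compactness and gives $0\in\inte D$.
\end{proof}

\begin{remark}
For $p=2$, Yao's theorem \cite{Yao} gives $\ic D=\ic{(\conv D)}=\ic E$ without
compactness. We do not know whether the compactness assumption in (iii) can be
removed when $p\ne2$. By (ii), only the case where $\aff D$ is not dense in
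$X\times X$ is in question.
\end{remark}

\begin{corollary}\label{c:alt}
Let $A,B\colon X\To X$ be m-accretive. Exactly one of the following holds.
\begin{enumerate}
\item[\rm(i)] There are $(x_n,u_n)\in\gra A$ and $(y_n,v_n)\in\gra B$ with
$x_n-y_n\to0$ and $u_n+v_n\to0$.
\item[\rm(ii)] There are $f,g\in X^*$ such that
\[
\inf_{(x,u)\in\gra A}\big(\scal xf+\scal ug\big)>
\sup_{(y,v)\in\gra B}\big(\scal yf-\scal vg\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (i) says that $0\in\overline D$. Statement (ii) says that $0$ can be
strongly separated from $\overline D$, which is closed and convex.
\end{proof}

\begin{corollary}\label{c:relax}
Let $A,B\colon X\To X$ be m-accretive with $0\in\core\conv(\dom A-\dom B)$. Let
$\check A$ and $\check B$ be the operators with graphs $\conv\gra A$ and
$\conv\gra B$. Then
\[
\inte\ran(A+B)=\core\ran(\check A+\check B).
\]
\end{corollary}

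\begin{proof}
We have $q\in\ran(A+B)$ if and only if $(0,q)\in D$, and
$q\in\ran(\check A+\check B)$ if and only if $(0,q)\in\conv D$. The inclusion
$\subseteq$ is clear. Let $q\in\core\ran(\check A+\check B)$ and
$(w,q')\in X\times X$. By hypothesis, $(\eps w,q_1)\in\conv D$ for some $\eps>0$
and $q_1\in X$. For all small $\theta\geq0$,
\[
(0,q)+\theta\eps(w,q')=\theta(\eps w,q_1)
+(1-\theta)\Big(0,\ q+\frac\theta{1-\theta}(q-q_1+\eps q')\Big)\in\conv D.
\]
So $(0,q)\in\core(\conv D)=\inte D$, and hence $q\in\inte\ran(A+B)$.
\end{proof}

The last two examples show that the hypothesis on the space cannot simply be
dropped. In each, $D$ is a closed nonconvex subset of $\RR^4$ with empty core,
while $\conv D$ has nonempty interior. So all three parts of
Theorem~\ref{t:main} fail for $S=\conv D$.

\begin{example}\label{e:l1}
Give $\RR^2$ the $\ell^1$ norm, and let $A(s,t):=(|t|,t)$ and $B:=0$. Under
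$\Id+\nu A$, an increment $(\sigma,\tau)$ becomes one of norm at least
$(|\sigma|-\nu|\tau|)+(1+\nu)|\tau|=|\sigma|+|\tau|$. Also $\Id+A$ is onto. So
$A$ and $B$ are m-accretive, and $D=\RR^2\times\menge{(|t|,t)}{t\in\RR}$. The
$\ell^\infty$ plane is isometric to the $\ell^1$ plane, so this covers
$p=\infty$ too.
\end{example}

\begin{example}\label{e:plane}
For $0<\eps\le\frac12$ define $N\colon\RR^2\to\RR$ by $N(0,0):=0$ and
\[
2N(s,t):=s^2+t^2+\eps\,\frac{\min\{st,0\}^2}{s^2+t^2}.
\]
With $c:=s^2/(s^2+t^2)$, we have
\[
\nabla N(s,t)=\begin{cases}
(s,t),&\text{if }st\geq0;\\
\big(s(1+\eps(1-c)^2),\ t(1+\eps c^2)\big),&\text{if }st<0.
\end{cases}
\]
Thus $\nabla N-\Id$ is $\eps$ times a fixed Lipschitz map. For all small $\eps$,
therefore, $\sqrt{2N}$ is a norm whose duality mapping $\nabla N$ is Lipschitz
and strongly monotone. This norm is uniformly convex and uniformly smooth, and
it tends to the Euclidean norm as $\eps\downarrow0$.

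Put $g(t):=t+\eps\max\{t,0\}$, and define
\[
A(s,t):=(g(t),\,t-s),\qquad
\gra B:=(\RR\times\{0\})\times(\{0\}\times\RR).
\]
Since $\nabla N(s,0)=(s,0)$, the operator $B$ is accretive. To an increment
$(s,t)$ of the argument corresponds an increment $(mt,t-s)$ of $A$, with
$1\le m\le1+\eps$. If $st\geq0$, its pairing with $\nabla N(s,t)$ is
$(m-1)st+t^2\geq0$. If $st<0$, the pairing is
\[
t^2(1+\eps c^2)-|st|\big(m(1+\eps(1-c)^2)-1-\eps c^2\big)
\geq t^2-4\eps|st|(1-c)\geq(1-2\eps)t^2\geq0.
\]
So $A$ is accretive. Clearly $\Id+B$ is onto. So is $\Id+A$, because
$t\mapsto2t+g(t)$ is onto. Hence both operators are m-accretive, and
\[
D=\menge{((w_1,w_2),(q_1,q_2))}{q_1=g(w_2)}.
\]
\end{example}

\end{document}
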